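\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst,fullpage,float,hyperref}
\usepackage[title]{appendix}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\ch}{ch}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ZZ}{\mathbf{Z}}
\renewcommand{\SS}{\mathbf{S}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\obj}{\sigma_c}

\title{Counting the saddle points of the Gromov--Hausdorff relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
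Oles relaxed the Gromov--Hausdorff distance to a quadratic minimization over a polytope, and argued that saddle points are unlikely to prevail in it when the metric spaces are random. We count them and find that they do prevail. Two $n$-point spaces give rise to at most $n^{2n}$ local minima. The largest possible number of saddles is $2^{n^2+O(n\log n)}$, for every value of the relaxation parameter. For spaces with independent uniform distances, and for random samples from a sphere of any dimension, the exact relaxation has $2^{\Theta(n^2)}$ saddles with high probability. In the first model, saddles outnumber local minima even among near-optimal points and for a parameter of polynomial size.

We also show that a different objective would not help. In both models, the soft mapping pairs whose distortion is below a suitable level form a set with total Betti number $2^{\Theta(n^2)}$. This forces $2^{\Omega(n^2)}$ saddle points on every nondegenerate smooth objective that tracks the distortion.
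\end{abstract}

\section*{Notation}
\def\arraystretch{1.4}
\begin{table}[H]
\begin{tabular}{rp{0.78\textwidth}}
$\mathbf{X},\mathbf{Y}$ & distance matrices of finite metric spaces $X$ and $Y$\\
$n,m,N$ & $|X|$, $|Y|$, and $n+m$\\
$c^{\mathbf{A}}$ & the matrix with entries $c^{A_{ij}}$\\
$\ch t$ & $c^t+c^{-t}$, where $c>1$ throughout\\
$\|\cdot\|_p,\ \langle\cdot,\cdot\rangle$ & entrywise $p$-norm and inner product\\
$\chi$ & Euler characteristic\\
w.h.p. & with probability tending to 1 as $n\to\infty$\\
\end{tabular}
\end{table}
\def\arraystretch{1}

\section{Introduction}
The Gromov--Hausdorff distance between finite metric spaces $X$ and $Y$ is half the smallest distortion of a pair of mappings $f:X\to Y$ and $g:Y\to X$ \cite{KO}. It is NP-hard to compute \cite{Sch}, and in practice it is often replaced by a non-convex quadratic program such as the Gromov--Wasserstein distance \cite{Mem}. The program proposed by Oles \cite{Oles} is exact: once its parameter $c$ passes an explicit threshold, its global minima round to optimal mapping pairs. A gradient method, however, is only guaranteed to approach a stationary point. We ask how many stationary points the program has, and how many of them are saddle points.

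Saddle points are known to dominate many random landscapes \cite{ABC,Dau}. Section 3.2 of \cite{Oles} suggests that this one is an exception. It argues that for random distances the linearized problem at any fixed point almost surely has a unique solution. Under an additional independence assumption, it infers that the stationary points are local minima. The inference fails because the stationary points move with the distances. We show that for two natural models of random spaces there are $2^{\Theta(n^2)}$ saddles, against at most $n^{2n}$ local minima.

We know of no earlier count for this relaxation. For related programs, Kravtsova \cite{Kra} proved that the Gromov--Wasserstein objective is non-convex, and Maron and Lipman \cite{ML} gave conditions under which the local minima of graph matching relaxations are likely to be vertices. The known counts for spin glasses \cite{ABC} and random games \cite{MB} are expected values, computed from independent Gaussian coefficients. Here the $\Theta(n^4)$ coefficients depend on only $O(n^2)$ distances, so we construct the saddle points directly. Our topological result treats distortion as a height function on a space of mappings, as Block, Manin and Weinberger \cite{BMW} do with the Lipschitz constant.

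Section \ref{stationary} characterizes the local minima and finds the largest possible number of saddles. Section \ref{random} counts the saddles for random spaces, first in the exact regime and then near the optimum for moderate $c$. Section \ref{topology} extends the lower bound to other objectives. All proofs are collected in the appendix.

\section{Describing the stationary points}
\label{stationary}
\subsection{Reformulation in one matrix}
We call the elements of $X\times Y$ \textit{cells}, and refer to its rows $\{x\}\times Y$ and columns $X\times\{y\}$ as \textit{lines}. For cells $a=(x,y)$ and $b=(x',y')$, put
$$\delta(a,b)\defeq\left|d_X(x,x')-d_Y(y,y')\right|.$$
The distortion of a relation $R\subseteq X\times Y$ is $\dis R\defeq\max_{a,b\in R}\delta(a,b)$, with $\dis\emptyset=0$. A \textit{correspondence} is a relation that meets every line, or equivalently one that contains the graphs of some mapping pair.

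The \textit{bi-mapping polytope} $\SSS$ consists of the pairs $\SS=(\FF,\GG)$ of row-stochastic matrices of sizes $n\times m$ and $m\times n$. Its vertices are the $m^nn^m$ mapping pairs. The objective of \cite{Oles} is written there with $N\times N$ block matrices. Multiplying out the blocks gives
\begin{equation*}
\obj(\SS)=\langle\PP,\K\PP\rangle+2N^2,\qquad \PP\defeq\FF+\GG^T,\qquad \K\PP\defeq c^{\mathbf{X}}\PP c^{-\mathbf{Y}}+c^{-\mathbf{X}}\PP c^{\mathbf{Y}}.
\tag{$\star$}\label{objective}
\end{equation*}
The operator $\K$ is symmetric, with entries $K_{ab}=\ch\delta(a,b)$. Let $\rho$ be the \textit{distortion gap}, that is, the smallest difference between two distinct values of $\delta$. By \cite[Theorem 2]{Oles}, minimizing (\ref{objective}) over $\SSS$ yields the Gromov--Hausdorff distance whenever
$$c\geq c_0\defeq\left(\tfrac{N(N-1)}{2}\right)^{1/\rho}.$$

\subsection{Local minima and saddles}
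A point $\SS$ is \textit{stationary} if it minimizes over $\SSS$ the linearization of $\obj$ at $\SS$. Write $\QQ\defeq\K\PP$. Then $\SS$ is stationary if and only if
\begin{equation*}
F_{xy}>0\ \Rightarrow\ Q_{xy}=\min_{y'}Q_{xy'}\qquad\text{and}\qquad G_{yx}>0\ \Rightarrow\ Q_{xy}=\min_{x'}Q_{x'y}.
\tag{$\star\star$}\label{kkt}
\end{equation*}
A \textit{saddle point} is a stationary point that is not a local minimum. The two kinds are easy to tell apart, because $\obj$ is concave along the edges of $\SSS$. This concavity is used for global minima in \cite[Lemma 2]{Oles}.

\begin{restatable}{lemma}{minima}
\label{lem:minima}
A stationary point is a local minimum if and only if $\QQ$ has a unique smallest entry on every line. Each local minimum is a vertex of $\SSS$ and is isolated among the stationary points.
\end{restatable}

Saddle points need not be isolated, since many pairs $(\FF,\GG)$ can have the same $\PP$. To avoid overcounting, we define a \textit{saddle} to be a connected component of the set of saddle points.

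\begin{restatable}{lemma}{upperbound}
\label{lem:upper}
The objective takes finitely many values on the stationary points. There are at most $m^nn^m$ local minima and at most $2^{nm}N^N$ saddles.
\end{restatable}

For $n=m$, the exponent in the second bound is asymptotically attained for every $c$, on an open set of inputs.

\begin{restatable}{theorem}{extremal}
\label{thm:extremal}
Let $c>1$ and $m=n$. If all non-zero distances in $X$ and $Y$ lie in $[1-\tau,1]$, where $\tau\defeq n^{-5}/(2+\ln c)$, then the number of saddles is $2^{n^2+O(n\log n)}$.
\end{restatable}

For example, fix $c$ and let each space be a uniform sample from the cube $[0,1]^d$ with $d\geq n^{11}$, rescaled to unit diameter. By Hoeffding's inequality, the hypothesis then holds w.h.p. The next section treats spaces that are far from equilateral.

\section{Counting the saddles for random spaces}
\label{random}
We consider two models of a random $n$-point metric space:
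\begin{enumerate}
\item[(I)] the $\binom n2$ distances are independent and uniform on $[1,2]$;
\item[(II)] the points are independent and uniform on the unit sphere $S^d\subset\mathbb{R}^{d+1}$ with the Euclidean metric, for a fixed $d\geq1$.
\end{enumerate}
Model (I) satisfies the hypothesis of \cite[Theorem 3]{Oles}. Implicit constants may depend on $d$.

\subsection{Building saddles from distant pairs}
Take two distant points $x,x'\in X$, and a set $I\subseteq Y$ that is maximal among those of diameter below $d_X(x,x')$. Suppose both points are spread uniformly over $I$. The main cost for $x$ is then the chance of sharing an image with $x'$, which is the same at every point of $I$. Moving mass outside $I$ costs more, by maximality. The two rows are thus close to an unstable equilibrium. This resembles the link between maximal cliques and quadratic programs over a simplex \cite{MS,Bom}. We use many such pairs at once, and let the remaining lines adjust to them.

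Fix $r\geq0$ and $\eta>0$. Let $T_1,\ldots,T_k$, with $k\geq1$, be disjoint two-point subsets of $X$ with diameters $r_i\geq r+\eta$. Let $T_0$ be the rest of $X$, and let $I_1,\ldots,I_k$ be non-empty subsets of $Y$. Put $\Lambda_i\defeq T_i\times I_i$ and $\Lambda\defeq\bigcup_i\Lambda_i$. The \textit{mate} $\bar a$ of a cell $a\in\Lambda_i$ is the other cell of $\Lambda_i$ in its column. We call these data an \textit{$(r,\eta)$-pattern} if
\begin{enumerate}
\item[(P1)] $\delta(a,b)\leq r_i-\eta$ for all $a\in\Lambda_i$ and $b\in\Lambda\setminus\{\bar a\}$;
\item[(P2)] every point of $Y\setminus I_i$ is at distance at least $r_i+\eta$ from some point of $I_i$;
\item[(P3)] some correspondence $R_0$ between $T_0$ and $Y$ has $\delta(a,b)\leq r$ for all $a\in R_0$ and $b\in R_0\cup\Lambda$.
\end{enumerate}

\begin{restatable}{lemma}{patternlemma}
\label{lem:pattern}
Suppose that an $(r,\eta)$-pattern is given and $c^\eta\geq64N^4$. Then the set of stationary points has a connected component on which $\obj\leq4N\max_i\ch r_i$ and, for every $i\geq1$, both rows of $\FF$ indexed by $T_i$ have support exactly $I_i$.
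\end{restatable}

Patterns with the same pairs $T_i$ and different sets $I_i$ therefore give different components. By Lemma \ref{lem:minima}, such a component is a saddle as soon as some $I_i$ has two points.

\subsection{The exact regime}
In either model, let $r(t)$ be the number that a random distance exceeds with probability $t/n$, and put $r_*\defeq r(4)$. Let $\Gamma_X$ be the graph on $X$ that joins two points if their distance lies outside $[2-r_*,r_*]$, and define $\Gamma_Y$ likewise. An edge is \textit{long} if its length exceeds $r_*$. All distances lie in $[0,2]$, so
\begin{equation}
\label{decouple}
\delta\big((x,y),(x',y')\big)\leq r_*\quad\text{if $x,x'$ or $y,y'$ lie in different components.}
\end{equation}
These graphs have bounded average degree, and many of their components are small.

\begin{restatable}{lemma}{components}
\label{lem:components}
Let $X$ and $Y$ be drawn from the same model, with any joint distribution. There is a constant $\kappa>0$ such that the following hold w.h.p.
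\begin{enumerate}
\item[(a)] Each of $\Gamma_X$ and $\Gamma_Y$ has at least $\kappa n$ components of each of the following kinds, with all edges long: a single vertex; an edge with length in $(r(3),r(2))$; an edge longer than $r(1)$; in model (I), a path on $j$ vertices for each $j\leq6$; in model (II), a 4-cycle.
\item[(b)] Every $T_0\subseteq X$ with $|X\setminus T_0|<\kappa n$ has a correspondence with $Y$ of distortion at most $r_*$.
\end{enumerate}
\end{restatable}

The single-edge components of $\Gamma_X$ supply $\Omega(n)$ pairs $T_i$. Those of $\Gamma_Y$ supply $2^{\Omega(n)}$ choices of $I_i$ for each pair, and by (\ref{decouple}) the choices do not constrain one another. This leads to our main result.

\begin{restatable}{theorem}{mainthm}
\label{thm:main}
Let $X$ and $Y$ be drawn independently from model (I), or independently from model (II). Then w.h.p. $c_0\geq e^{n^4}$, and for every $c\geq e^{n^4}$ the number of saddles is $2^{\Theta(n^2)}$. In model (I) with $c\geq c_0$, the number of local minima is almost surely between $n!$ and $n^{2n}$.
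\end{restatable}

\subsection{Near-optimal saddles and smaller $c$}
The saddles built for Theorem \ref{thm:main} involve distortions close to the diameter, and they require a very large $c$. One might hope to avoid them by descending far enough, or by choosing $c$ polynomial in $n$. In model (I), saddles still prevail when both are done.

\begin{restatable}{theorem}{lowthm}
\label{thm:low}
For every $\varepsilon>0$ there are $C,\beta>0$ with the following property. Let $X$ and $Y$ be drawn independently from model (I). Then w.h.p., for every $c\geq n^C$, there are at least $e^{\beta n\ln^2n}$ saddles on which
$$\obj\leq\Big(\min_{\SSS}\obj\Big)^{1+\varepsilon}.$$
\end{restatable}

At this level the pairs $T_i$ do constrain one another, and the sets $I_i$ are chosen by a random process.

\section{Changing the relaxation}
\label{topology}
We now ask whether another objective on $\SSS$ could avoid the saddles. Let $m=n$, and let $\SSS_r$ be the set of $\SS\in\SSS$ for which the support of $\PP$ has distortion at most $r$. It is a union of faces of $\SSS$, analogous to Lov\'asz's complexes of graph homomorphisms \cite{BK}. The Gromov--Hausdorff distance is half the least $r$ for which $\SSS_r$ is non-empty.

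Define the \textit{core} of $\SS$ as the relation $\{a:P_a\geq\frac1{2n}\}$. We call a continuous function $\phi:\SSS\to\mathbb{R}$ \textit{faithful at level $r$} if $\phi(\SS)<\phi(\SS')$ whenever $\SS\in\SSS_r$ and the core of $\SS'$ has distortion above $r$. That is, $\phi$ prefers any mixture of compatible assignments to a point with substantial weight on two incompatible ones.

If the support of $\PP$ has distortion $D$, then $\langle\PP,\K\PP\rangle\leq8n^2c^D$. If the core has distortion $D'>0$, then $\langle\PP,\K\PP\rangle\geq c^{D'}/(2n^2)$. Hence $\obj$ is faithful at every level once $c^\rho>16n^4$. For the same reason, so is the Gromov--Wasserstein-type objective $\sum_{a,b}\delta(a,b)^pP_aP_b$ for large $p$. Faithfulness survives uniformly small perturbations. A similar comparison between $p$-diameters and Vietoris--Rips complexes appears in \cite{AMMW}.

\begin{restatable}{theorem}{betti}
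\label{thm:betti}
Let $X$ and $Y$ be drawn from the same model, with any joint distribution. Then w.h.p. the rational Betti numbers of $\SSS_{r_*}$ in positive degrees sum to $2^{\Theta(n^2)}$. The same lower bound holds for the sublevel set $\{\phi\leq t\}$, for every $\phi$ that is faithful at level $r_*$ and every $t$ in a non-empty open interval depending on $\phi$.
\end{restatable}

Call a stationary point of a smooth $\phi$ \textit{nondegenerate} if the multipliers of its active constraints are positive and its Hessian along the smallest face containing it is nonsingular. Suppose all stationary points are nondegenerate. By Morse theory for manifolds with corners \cite[Chapter 3]{JJT}, a sublevel set at a non-stationary value is then homotopy equivalent to a complex with one cell for each stationary point in it. The dimension of the cell is the number of negative eigenvalues of that Hessian. This proves the following

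\begin{corollary}[to Theorem \ref{thm:betti}]
W.h.p., every smooth function on $\SSS$ that is faithful at level $r_*$ and has only nondegenerate stationary points has at least $2^{\Omega(n^2)}$ saddle points.
\end{corollary}

The corollary applies, for instance, to two copies of the same random sample from a circle. It does not replace Theorem \ref{thm:main}, because $\obj$ itself can be degenerate.

These results concern the landscape only. We do not claim that conditional gradient descent converges to the saddles, and the proof of Lemma \ref{lem:minima} gives an explicit descent direction at each of them. The count for samples from a cube of fixed dimension, one of the benchmarks in \cite{Oles}, remains open.

\begin{appendices}
\section{Proofs}
In the asymptotic statements, $n$ is assumed to be sufficiently large.

\minima*
\begin{proof}
Let $\SS$ be stationary with $F_{xy}>0$, and suppose $Q_{xy'}=Q_{xy}$ for some $y'\neq y$. Moving mass $t>0$ from $F_{xy}$ to $F_{xy'}$ changes $\obj$ by $t^2\left(4-2\ch d_Y(y,y')\right)<0$. Columns are treated in the same way. At a local minimum, therefore, every line of $\QQ$ has a unique smallest entry, and $\SS$ is a vertex by (\ref{kkt}).

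Conversely, suppose that the smallest entries are unique. The linearization then grows at least linearly with the distance from $\SS$ within $\SSS$, so $\SS$ is a strict local minimum. At nearby points the smallest entries of $\QQ$ are in the same cells, so by (\ref{kkt}) no other nearby point is stationary.
\end{proof}

\upperbound*
\begin{proof}
A face $\Phi$ of $\SSS$ is specified by the entries of $\FF$ and $\GG$ that it allows to be positive. Let $\Sigma_\Phi$ be the set of $\SS\in\Phi$ for which every allowed entry of $\FF$ is at a row minimum of $\QQ$, and every allowed entry of $\GG$ is at a column minimum. These conditions are linear, so $\Sigma_\Phi$ is a convex polytope of stationary points. Any two of its points satisfy
$$\langle\PP-\PP',\K\PP\rangle=\langle\PP-\PP',\K\PP'\rangle=0.$$
Adding the two equations shows that $\obj$ is constant on $\Sigma_\Phi$.

Now let $\SS$ be stationary. Let $R$ be the support of $\PP$, and let $\lambda_x$ and $\mu_y$ be the row and column minima of $\QQ$. By (\ref{kkt}), $Q_{xy}=\max\{\lambda_x,\mu_y\}$ on $R$. Let $\Phi$ be the face that allows, for $(x,y)\in R$, the entry $F_{xy}$ if $\lambda_x\geq\mu_y$ and the entry $G_{yx}$ if $\mu_y\geq\lambda_x$. Then $\SS\in\Sigma_\Phi$. This face is determined by $R$ and the weak ordering of $N$ numbers, so at most $2^{nm}N^N$ sets $\Sigma_\Phi$ cover the stationary points. The claims now follow from Lemma \ref{lem:minima}.
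\end{proof}

\extremal*
\begin{proof}
Lemma \ref{lem:upper} gives the upper bound. Put $\gamma\defeq\ch1-2$. Let $A_{ab}=1$ if $a$ and $b$ are distinct cells on a common line, and $A_{ab}=0$ otherwise. Since $\ch'(1)/\gamma=\frac{c+1}{c-1}\ln c\leq2+\ln c$, we have
$$K_{ab}=2+\gamma(A_{ab}+B_{ab})\qquad\text{with }|B_{ab}|\leq n^{-5}.$$

Let $k\defeq\lfloor n/2\rfloor+2$, and let $R$ be a relation with exactly $k$ cells on every line. By \cite{CM}, the number of such relations is
$$\Theta(1)\binom nk^{2n}\binom{n^2}{nk}^{-1}=2^{n^2+O(n\log n)}.$$
It suffices to find, for each $R$, a saddle on which $\PP$ has support $R$.

View $R$ as a $k$-regular bipartite graph on the $2n$ lines. Its bipartite complement is $(n-k)$-regular, so all singular values of its biadjacency matrix but the first are at most $n-k$. In particular, the graph is connected. If $M$ is its incidence matrix, every non-zero eigenvalue of $MM^T$ is at least $2k-n\geq3$. The restriction of $A$ to $R$ is $A_R=M^TM-2\,\mathrm{Id}$, so its eigenvalues have modulus at least 1. The operator norm of $B_R$ is at most $n^{-3}$. Hence
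$$(A_R+B_R)v=(2k-2)\mathbf{1}=A_R\mathbf{1}$$
has a unique solution $v=\mathbf{1}+e$, with $\|e\|_2\leq2\|B_R\mathbf{1}\|_2\leq2n^{-2}$ and $\|e\|_1\leq2/n$.

Extend $v$ by zero, and put $\PP\defeq2nv/\|v\|_1$. For $a\notin R$,
$$\big((A+B)v\big)_a\geq2k(1-2n^{-2})-n^{-5}\|v\|_1>2k-2.$$
Thus $\QQ$ is constant on $R$ and strictly larger elsewhere.

By the supply--demand form of Hall's theorem, $\PP=\FF+\GG^T$ for some $\SS\in\SSS$ provided that the union of any set $\mathcal{L}$ of lines carries mass at least $|\mathcal{L}|$. Let $\mathcal{L}$ be non-empty and proper. By connectivity, its union contains at least $(k|\mathcal{L}|+1)/2$ cells of $R$. Also $\|\PP-\frac2k\mathbf{1}\|_1\leq4\|e\|_1/k<1/k$. Therefore
\begin{equation}
\label{hall}
\textstyle\sum_{a\in\bigcup\mathcal{L}}P_a>|\mathcal{L}|.
\end{equation}
The points of $\SSS$ with this $\PP$ thus form a non-empty convex compact set. They are all stationary, and none is a vertex.

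It remains to show that this set is open among the stationary points. Let $\SS'$ be a nearby stationary point. Then $\PP'$ has support $R$ and satisfies (\ref{hall}). Let $\mathcal{L}$ consist of the lines on which the minimum of $\QQ'$ is largest. By (\ref{kkt}), no other line puts mass on $\bigcup\mathcal{L}$, so this union carries mass exactly $|\mathcal{L}|$. By (\ref{hall}), $\mathcal{L}$ contains every line. Hence $\QQ'$ is constant on $R$, so $\PP'$ is proportional to $v$, and $\PP'=\PP$.
\end{proof}

\patternlemma*
\begin{proof}
Put $w_0\defeq\ch r$, $w_i\defeq\ch r_i$, and $\xi\defeq2c^{-\eta}\leq1/(32N^4)$. Recall that $c^t\leq\ch t\leq2c^t$ for $t\geq0$. Hence $w_0\leq\xi w_i$ for $i\geq1$, and (P1) gives $K_{ab}\leq\xi w_i$ for $a\in\Lambda_i$ and $b\in\Lambda\setminus\{\bar a\}$. Also $K_{a\bar a}=w_i$.

\textit{Balancing the pairs.} Let $\UU$ equal $1/|I_i|$ on each $\Lambda_i$ and zero elsewhere. Let $\mathcal{E}$ be the space of matrices supported on $\Lambda$ with zero row sums, and let $\Pi$ be the orthogonal projection onto it. The $\infty$-norm of $\Pi$ is at most 2. Given $\ZZ$ supported on $T_0\times Y$, we seek $\EE\in\mathcal{E}$ such that $\K(\UU+\EE+\ZZ)$ is constant on each row of $\Lambda$. Define an operator $B$, with values supported on $\Lambda$, by
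$$(B\PP)_{\bar a}\defeq\frac1{w_i}\sum_{b\neq\bar a}K_{ab}P_b\qquad(a\in\Lambda_i).$$
Then $(\K\PP)_a=w_i(\PP+B\PP)_{\bar a}$, and the requirement becomes
$$\EE=-\Pi B(\UU+\EE+\ZZ).$$
On $\mathcal{E}$, the map $\Pi B$ has $\infty$-norm at most $2\xi N^2\leq\frac12$. So there is a unique solution $\EE(\ZZ)$. It is affine in $\ZZ$ and satisfies $\|\EE(\ZZ)\|_\infty\leq4\|B(\UU+\ZZ)\|_\infty$. Write $\PP(\ZZ)\defeq\UU+\EE(\ZZ)+\ZZ$.

Suppose that $\ZZ\geq0$ and
\begin{equation}
\label{budget}
\langle\ZZ,\K\UU\rangle\leq3N^2w_0.
\end{equation}
Since $\UU\geq1/N$ on $\Lambda$, we get $\|B\ZZ\|_\infty\leq3\xi N^3$. Also $\|B\UU\|_\infty\leq\xi N$. Hence $\|\EE(\ZZ)\|_\infty\leq16\xi N^3\leq1/(2N)$, and so $\PP(\ZZ)\geq\UU/2$ entrywise. Moreover, $0\leq B\PP(\ZZ)\leq4\xi N^3\leq1$. For $\QQ=\K\PP(\ZZ)$, these bounds and (P2) give
\begin{equation}
\label{levels}
\frac{w_i}{2N}\leq Q_a\leq2w_i\ \text{ on }\Lambda_i,\qquad Q_a\geq\frac{c^{r_i+\eta}}{2N}>2w_i\ \text{ on }T_i\times(Y\setminus I_i).
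\end{equation}

\textit{Adjusting the other lines.} Put $h(\ZZ)\defeq\langle\PP(\ZZ),\K\PP(\ZZ)\rangle$. Because $\K\PP(\ZZ)$ is orthogonal to $\mathcal{E}$, the gradient of $h$ is the restriction of $2\K\PP(\ZZ)$ to $T_0\times Y$. As $h$ is quadratic,
$$h(\ZZ)-h(\mathbf{0})=\langle\ZZ,\K\PP(\ZZ)\rangle+\langle\ZZ,\K\PP(\mathbf{0})\rangle.$$
Let $\mathcal{Z}$ be the set of matrices $\FF_0+\GG_0^T$ with $(\FF_0,\GG_0)$ in the bi-mapping polytope of $T_0$ and $Y$. Let $\ZZ^*$ minimize $h$ over $\mathcal{Z}$ subject to (\ref{budget}), and put $\QQ=\K\PP(\ZZ^*)$. By (P3), a mapping pair inside $R_0$ gives a feasible $\ZZ$ with $h(\ZZ)-h(\mathbf{0})\leq2N^2w_0$. Therefore
\begin{equation}
\label{energy}
\langle\ZZ^*,\QQ\rangle+\langle\ZZ^*,\K\PP(\mathbf{0})\rangle\leq2N^2w_0.
\end{equation}
Both $\PP(\ZZ^*)$ and $\PP(\mathbf{0})$ are at least $\UU/2$, so (\ref{energy}) shows that (\ref{budget}) is strict at $\ZZ^*$. Hence $\ZZ^*$ is a local minimum of $h$ on $\mathcal{Z}$, and it minimizes $\langle\cdot,\QQ\rangle$ over $\mathcal{Z}$.

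Take any decomposition $\ZZ^*=\FF_0+\GG_0^T$. Then $\FF_0$ is supported on row minima of $\QQ$, and $\GG_0$ on minima of the columns restricted to $T_0$. By (\ref{energy}), the latter minima are at most $2N^2w_0<w_i/(2N)$. By (\ref{levels}), they are strictly below every entry of $\QQ$ outside the rows $T_0$. Adding the rows of $\UU+\EE(\ZZ^*)$ to $(\FF_0,\GG_0)$ therefore gives a point $\SS\in\SSS$ that satisfies (\ref{kkt}). It has the required supports, and
$$\obj(\SS)\leq2N\max_iw_i+2N^2w_0+2N^2\leq4N\max_iw_i.$$

\textit{Separating the component.} Let $\mathcal{C}$ be the compact set of all points obtained in this way, from all minimizers and all decompositions. Let $\SS'$ be a stationary point near some $\SS\in\mathcal{C}$. The strict inequalities above persist at $\SS'$. So $\GG'$ puts no mass outside $T_0$, and the rows of $\FF'$ indexed by $T_i$ have support $I_i$. Then $\QQ'$ is constant on each row of $\Lambda$, which means that $\PP'=\PP(\ZZ')$ for some $\ZZ'\in\mathcal{Z}$ satisfying (\ref{budget}). By Lemma \ref{lem:upper} and continuity, $\obj(\SS')=\obj(\SS)$. Thus $\ZZ'$ is also a minimizer, and $\SS'\in\mathcal{C}$. It follows that $\mathcal{C}$ is a union of components of the set of stationary points.
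\end{proof}

\components*
\begin{proof}
In model (I), each graph is an Erd\H{o}s--R\'enyi graph with edge probability $4/n$. Each kind in (a) is a tree on $j\leq6$ vertices, so its expected count is $\Theta\big(n^jn^{-(j-1)}(1-4/n)^{jn}\big)=\Theta(n)$. Resampling one distance changes the count by at most 2, and does so with probability at most $8/n$. By the Efron--Stein inequality the variance is $O(n)$, which gives (a).

For (b), send $|X\setminus T_0|+1$ isolated vertices of $\Gamma_Y$ to one point of $T_0$, and match the remaining points bijectively. Cells on no common line have $\delta\leq1$, so the distortion is at most $r_*$.

In model (II), let $\theta_t$ be the Euclidean radius of a cap of measure $t/n$. It is asymptotic to a constant multiple of $(t/n)^{1/d}$. Since $\|x-x'\|^2=4-\|x+x'\|^2$, we have $r(t)^2=4-\theta_t^2$. Put $\theta\defeq\theta_4$, so that $2-r_*<\theta^2$. Choose $\Theta(n)$ centers $z$ such that the caps of radius $3\theta$ about all the points $\pm z$ are disjoint. A point within $2\theta$ of $\pm z$ has all its neighbors in the two caps about $\pm z$.

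Each kind in (a) can be realized within $2\theta$ of $\pm z$. For an edge, take $x$ within $\theta$ of $z$, and take $x'$ with $\|x+x'\|$ in $(\theta_2,\theta_3)$ or below $\theta_1$. For a 4-cycle, take two points within $\theta/2$ of $z$ and two within $\theta/2$ of $-z$, all more than $\theta^2$ apart. A given $j$-tuple of sample points forms the required $j$-point configuration with probability $\Theta(n^{-j})$. So the two caps contain such a configuration and nothing else with probability bounded away from zero. Moving one point changes the number of successful centers by at most 2, and the Efron--Stein inequality again gives (a).

For (b), decrease $\kappa$ so that w.h.p. every cap of radius $\frac14$ contains more than $\kappa n$ points of each sample. The cells $(x,y)\in T_0\times Y$ with $\|x-y\|\leq\frac14$ then form a correspondence of distortion at most $\frac12\leq r_*$.
\end{proof}

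\mainthm*
\begin{proof}
In either model, the sum of two distances within one space has no atoms, and neither does the difference of the distances of two different pairs. By independence, $\delta$ almost surely takes at least $\binom n2^2$ values in $[0,2]$. Hence $\rho\leq9n^{-4}$, and $\ln c_0\geq n^4$.

Put $\eta\defeq n^{-7/2}$. Then $c^\eta\geq64N^4$ for all $c\geq e^{n^4}$. The gaps between $r(4),r(3),r(2),r(1)$ equal $1/n$ in model (I) and are $\Theta(n^{-2/d})$ in model (II), so they exceed $\eta$. A given distance is below $\eta$ with probability $O(\eta)$, so w.h.p. all non-zero distances in $Y$ are at least $\eta$.

By Lemma \ref{lem:components}(a), we can select $\lfloor\kappa n/3\rfloor$ single-edge components of $\Gamma_X$ with lengths in $(r(3),r(2))$, looking only at $X$. On $[r(4),r(1)]$, the density of a distance is 1 in model (I) and $O(n^{2/d-1})=O(n)$ in model (II). So a selected length is within $\eta$ of some distance in $Y$ with probability $O(n^3\eta)=o(1)$. Discard such edges. By Markov's inequality, w.h.p. at least half remain. Call them $T_1,\ldots,T_k$, with lengths $r_i$.

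For each $i$, let $I_i$ be any inclusion-maximal subset of $Y$ of diameter below $r_i$. We check that this gives an $(r_*,\eta)$-pattern. Two cells of $\Lambda_i$ in the same row have $\delta=d_Y(y,y')\leq r_i-\eta$. Two cells of $\Lambda_i$ in different rows and columns have $\delta=r_i-d_Y(y,y')\leq r_i-\eta$. The rest of (P1) follows from (\ref{decouple}). Maximality gives (P2), since no distance in $Y$ is within $\eta$ of $r_i$. Lemma \ref{lem:components}(b) and (\ref{decouple}) give (P3).

To count the choices of $I_i$, pick one endpoint of each single-edge component of $\Gamma_Y$ longer than $r(1)$. The resulting set has diameter at most $r_*<r_i$, so it extends to a maximal one. No extension contains both endpoints of such an edge, so different picks have different extensions. This yields at least $2^{\kappa nk}=2^{\Omega(n^2)}$ patterns, and by Lemma \ref{lem:pattern} as many saddles. The upper bounds come from Lemma \ref{lem:upper}.

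Finally, consider the vertex $(f,f^{-1})$ for a bijection $f$ in model (I). Its distortion $D$ is almost surely below 1, so every non-zero distance is at least $D+\rho$. On the graph of $f$ we have $Q_a\leq4nc^D$. Off the graph, $Q_a\geq2c^{D+\rho}\geq2n(2n-1)c^D$ for $c\geq c_0$. By Lemma \ref{lem:minima}, all $n!$ such vertices are local minima.
\end{proof}

\lowthm*
\begin{proof}
Assume $\varepsilon<1$. Put $p\defeq\varepsilon/4$ and $r\defeq1+p$, and fix $\eta>0$ with $3\eta\leq p$ and $p+3\eta\leq p^{0.9}$. Call two points \textit{near} if their distance is at most $r$, which has probability $p$. Cells on no common line have $\delta\leq1<r$, so (P1) and (P3) need to be checked only along lines. Put
$$\ell\defeq\lceil1.5\log_{1/p}n\rceil,\qquad L\defeq\lfloor0.01\log_{1/p}n\rfloor,\qquad u\defeq\lceil n^{0.9}\rceil.$$
Note that $p^{-4L}\leq n^{0.04}$. Fix $\alpha\in(0,0.1)$ such that $(1-2\alpha)^{-\ell}\leq n^{0.2}$ for large $n$.

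\textit{Step 1: good cliques.} A \textit{clique} is a set of $\ell$ pairwise near points of $Y$. It is \textit{good} if every other point of $Y$ is farther than $r+3\eta$ from one of its members, and \textit{bad} otherwise. The expected number of cliques among $j$ points is $\mu_j\defeq\binom j\ell p^{\binom\ell2}$. A given clique is bad with probability at most $n(p+3\eta)^\ell\leq n^{-0.35}$. So w.h.p. there are at most $n^{-0.3}\mu_n$ bad cliques.

By Janson's inequality \cite[Theorem 2.14]{JLR}, a given set of $u$ points contains fewer than $\mu_u/2$ cliques with probability at most $e^{-1/(8V)}$, where
$$V\defeq\sum_{j=2}^\ell\frac{\binom\ell j\binom{u-\ell}{\ell-j}}{\binom u\ell}\,p^{-\binom j2}\leq\sum_{j=2}^\ell\left(\frac{\ell^2p^{-(j-1)/2}}{u}\right)^j=O(\ell^4n^{-1.8}).$$
Here the terms with $j\leq20$ are $O(\ell^4/u^2)$, and the others are at most $n^{-0.14j}$. By a union bound over at most $2^n$ sets, w.h.p. every set of $u$ points contains at least $\mu_u/2$ cliques. Fix a space $Y$ with both properties.

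Let $A\subseteq Y$ have at least $(1-\alpha)n$ points. In a uniformly random $u$-subset of $A$, the expected number of bad cliques is at most
$$n^{-0.3}\mu_n\binom u\ell\Big/\binom{|A|}\ell\leq n^{-0.3}(1-2\alpha)^{-\ell}\mu_u\leq n^{-0.1}\mu_u.$$
So the subset contains a good clique with probability at least $\frac12$. Condition on this event and pick one such clique. This defines a probability distribution $\nu_A$ on the good cliques $I\subseteq A$ with
\begin{equation}
\label{spread}
\nu_A\{I:I\supseteq S\}\leq2\left(u/|A|\right)^{|S|}\leq n^{-0.09|S|}\qquad\text{for every non-empty }S\subseteq Y.
\end{equation}
Such distributions are called spread in \cite{FKNP}.

\textit{Step 2: choosing the sets.} Split $X$ into $\lfloor n/2\rfloor$ fixed pairs and reveal their lengths. W.h.p. we can select $k\defeq\lfloor n\min\{\eta/3,\alpha/200\}\rfloor$ \textit{candidate} pairs with lengths in $[r+\eta,r+2\eta]$. Reserve a set $Y_0\subseteq Y$ of $k$ points. We process the candidates in order. Each is either rejected, or accepted and assigned a good clique.

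At a given step, let $A$ consist of the points outside $Y_0$ that lie in fewer than $L$ assigned cliques. Then $|Y\setminus A|\leq k+k\ell/L\leq\alpha n$. Reveal the distances from the current candidate to the accepted pairs. Call an accepted pair \textit{compatible} if both its points are near both points of the candidate. These events are independent and have probability $p^4$.

For a good clique $I\subseteq A$, let $J(I)$ be the set of accepted pairs whose cliques meet $I$, so that $|J(I)|\leq\ell L$. Call $I$ \textit{admissible} if every pair in $J(I)$ is compatible, and put
$$W\defeq\sum_{I\text{ admissible}}\nu_A(I)\,p^{-4|J(I)|}.$$
Conditionally on the past, $\mathbb{E}W=1$ and
$$\mathbb{E}W^2=\sum_{I,I'}\nu_A(I)\nu_A(I')\,p^{-4|J(I)\cap J(I')|}.$$
Fix $I'$, and let $D$ be the union of the cliques assigned to $J(I')$. Then $|D|\leq\ell^2L$ and $|J(I)\cap J(I')|\leq L|I\cap D|$. By (\ref{spread}),
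$$\sum_I\nu_A(I)\,n^{0.04|I\cap D|}\leq\sum_{S\subseteq D}n^{-0.05|S|}=1+o(1).$$
Hence $\mathbb{E}W^2=1+o(1)$, and $W\geq\frac12$ with probability $1-o(1)$, uniformly over the past. Each term of $W$ is at most $n^{-0.05\ell}$, so in that case there are at least $\frac12n^{0.05\ell}$ admissible cliques.

If there are that many, accept the candidate and assign it a uniformly random admissible clique. Otherwise reject it. The expected number of rejections is $o(k)$, so w.h.p. at least $k/2$ pairs are accepted. By construction, the accepted pairs and their cliques satisfy (P1) and (P2).

\textit{Step 3: the correspondence.} A random graph with constant edge probability below 1 has chromatic number $O(n/\log n)$ w.h.p. \cite[Chapter 7]{JLR}. So w.h.p. both $X$ and $Y$ can be partitioned into $o(n)$ sets of pairwise near points. In particular, we can split $Y\setminus Y_0$ into at most $0.6n$ \textit{groups}, each consisting of one point or two near points.

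The \textit{occupants} of a group are the accepted pairs whose cliques meet it. There are at most $2L$ of them. Let $X'$ be the set of points outside the candidate pairs, so that $|X'|\geq0.9n$. Join $x\in X'$ to a group if $x$ is near both points of each of its occupants. These distances have not been revealed yet. Each edge has probability at least $n^{-0.04}$, and different points $x$ behave independently.

We verify Hall's condition for the groups. W.h.p. every group has at least $\sqrt n$ neighbors, which handles families of at most $\sqrt n$ groups. A larger family contains at least $\sqrt n/(2L\ell+1)$ groups with pairwise disjoint sets of occupants. A given $x$ is joined to none of them with probability at most $e^{-n^{0.4}}$. The probability that some such family has $0.3n$ non-neighbors is therefore at most $4^ne^{-0.3n^{1.4}}=o(1)$. So w.h.p. every such family has at least $0.6n$ neighbors, and the groups can be matched to distinct points of $X'$.

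Relate each group to its matched point. At least $0.3n\geq k$ points of $T_0$ remain, including the rejected candidates. Partition them into exactly $k$ non-empty sets of pairwise near points, and relate each set to its own point of $Y_0$. No cell of $\Lambda$ lies in a column indexed by $Y_0$, so the resulting correspondence satisfies (P3).

\textit{Step 4: counting.} The process outputs an $(r,\eta)$-pattern with at least $k/2$ pairs with probability $1-o(1)$. So w.h.p. $(X,Y)$ is such that the conditional probability of success is at least $\frac12$. Given $(X,Y)$, each successful output has probability at most $(2n^{-0.05\ell})^{k/2}$. There are thus $e^{\Omega(n\ln^2n)}$ patterns, and at least a $2^{-k}$ fraction of them use the same pairs. For $c\geq n^{5/\eta}$, Lemma \ref{lem:pattern} turns these into distinct saddles with
$$\obj\leq8Nc^{r+2\eta}\leq c^{r+3\eta}\leq c^{1+\varepsilon/2}.$$

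It remains to bound $\min\obj$ from below. A correspondence that is not a bijection has distortion at least 1. For fixed $t\in(0,1)$, some bijection has distortion at most $1-t$ with probability at most $n!(1-t^2)^{\binom n2}=o(1)$. The minimum of $\obj$ is attained at a vertex, so w.h.p. $\min\obj\geq c^{1-t}$ for all $c$. Taking $t=\varepsilon/4$ gives $(1-t)(1+\varepsilon)\geq1+\varepsilon/2$, as required.
\end{proof}

\betti*
\begin{proof}
The upper bound holds because $\SSS$ has at most $4^{n^2}$ faces.

For $T\subseteq X$, let $\HHH(T)$ be the set of row-stochastic $T\times Y$ matrices whose support has distortion at most $r_*$, with $\HHH(\emptyset)$ a point. It has one face of dimension $|R|-|T|$ for each possible support $R$. For $C\subseteq Y$, put
$$\zeta(T,C)\defeq\sum_{R\subseteq T\times C,\ \dis R\leq r_*}(-1)^{|R|}.$$
Grouping relations by their projection to $T$, and then using (\ref{decouple}), we obtain
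\begin{equation}
\label{euler}
\sum_{T'\subseteq T}(-1)^{|T'|}\chi\big(\HHH(T')\big)=\zeta(T,Y)=\prod_C\zeta(T,C),
\end{equation}
where $C$ runs over the components of $\Gamma_Y$. We first find $\kappa n$ components $T$ of $\Gamma_X$ with $|T|\leq6$ and $|\chi(\HHH(T))|\geq2^{\Omega(n)}$. To rule out zero factors in (\ref{euler}) we use parity, in the spirit of \cite{BCS}.

\textit{Model (II).} Let $T$ be a long edge. Swapping its endpoints is an involution on the relations counted by $\zeta(T,C)$. A non-empty invariant relation would contain both cells of some column, and so have distortion above $r_*$. Only the empty relation is fixed, so $\zeta(T,C)$ is odd for every $C$.

If $C$ is a 4-cycle of long edges, the relations counted are the independent sets of the graph of the 3-dimensional cube. Then $\zeta(T,C)=1-8+16-8+2=3$. By Lemma \ref{lem:components}(a), $|\zeta(T,Y)|\geq3^{\kappa n}$. For a single point $x$, an isolated vertex of $\Gamma_Y$ contributes a zero factor to $\zeta(\{x\},Y)$, so $\chi(\HHH(\{x\}))=1$. Now (\ref{euler}) gives $|\chi(\HHH(T))|\geq3^{\kappa n}-1$.

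\textit{Model (I).} Here the relations of distortion at most $r_*$ are exactly the independent sets of the Cartesian product of $\Gamma_X$ and $\Gamma_Y$. Let $T$ be a path on six vertices, and consider the involution that reverses it. An invariant independent set in $T\times C$ avoids the two middle rows. It is determined by its first two rows, where it is an arbitrary independent set. The number of these is odd, by the swapping argument above. So $\zeta(T,C)$ is odd for every $C$.

If $C$ is a path on four vertices, the product is the $6\times4$ grid. Its independence complex is homotopy equivalent to a wedge of three 5-spheres \cite[Theorem 1.1]{MW}, so $|\zeta(T,C)|=3$. Hence $|\zeta(T,Y)|\geq3^{\kappa n}$. By (\ref{euler}), some $T'\subseteq T$ has $|\chi(\HHH(T'))|\geq3^{\kappa n}/64$.

The set $T'$ induces at most three disjoint paths. The space $\HHH(T')$ is the product of their spaces, each of which depends only on $Y$ and the length of the path. So for some $j\leq6$, every induced path on $j$ vertices has $|\chi|\geq3^{\kappa n/3}/4$. By Lemma \ref{lem:components}(a), at least $\kappa n$ components of $\Gamma_X$ are such paths.

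\textit{Passing to the polytope.} In either model, take $k\defeq\lfloor\kappa n/7\rfloor$ of these components $T_1,\ldots,T_k$, and put $\HHH\defeq\prod_i\HHH(T_i)$. Then $|\chi(\HHH)|\geq2^{\Omega(n^2)}$. Since $\HHH$ has at most $n^n$ vertices, its Betti numbers in positive degrees sum to at least $2^{\Omega(n^2)}$.

By Lemma \ref{lem:components}(b), there is a mapping pair of distortion at most $r_*$ between the rest of $X$ and $Y$. Completing each point of $\HHH$ by this pair defines a map $\iota:\HHH\to\SSS$. By (\ref{decouple}), its image lies in $\SSS_{r_*}$.

Let $\mathcal{A}$ be any set with $\SSS_{r_*}\subseteq\mathcal{A}\subseteq\SSS$ whose points all have cores of distortion at most $r_*$. Define $\pi:\mathcal{A}\to\HHH$ as follows: keep the rows of $\FF$ indexed by $\bigcup_iT_i$, replace each entry $s$ by $\max\{s-\frac1{2n},0\}$, and normalize the rows. The row sums before normalization are at least $\frac12$, so $\pi$ is continuous. The resulting support lies in the core, so $\pi$ does map into $\HHH$. The composition $\pi\iota$ never enlarges a support, so it is homotopic to the identity along straight lines. Hence the homology of $\HHH$ injects into that of $\mathcal{A}$.

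We may take $\mathcal{A}=\SSS_{r_*}$. For a faithful $\phi$, we may also take $\mathcal{A}=\{\phi\leq t\}$, where $t$ lies strictly between the maximum of $\phi$ on $\SSS_{r_*}$ and its minimum on the points whose core has distortion above $r_*$. Both of these sets are compact, so the interval is non-empty.
\end{proof}
\end{appendices}

\end{document}
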